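\documentclass[10pt]{article}
\usepackage[a4paper,left=32mm,right=32mm,top=32mm,bottom=32mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}

\title{An asynchronous Parareal scheme with polylogarithmically many fine solves per time slice for self-adjoint parabolic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Every Parareal iteration repeats the fine solve on every time slice, so a poor coarse propagator ruins the parallel efficiency. We show that asynchronous updates remove almost all of this loss for self-adjoint parabolic problems. Let the fine propagators be affine with positive semidefinite linear parts $\cF_i$, let the coarse propagator $\cG$ be a self-adjoint strict contraction, and let $I-\cF_i$ be spectrally equivalent to $I-\cG$ with ratio $K$, uniformly in $i$. No commutation or regularity in time is assumed. We introduce a scheme which refreshes randomly chosen slices and averages their corrections over about $\log K$ memory lengths. With $p$ slices, and delays of at most $\tau$ updates that do not depend on the random choices, it reduces the root mean square error by a factor $\varepsilon$ after $O((p\log^2K+\tau K)\log(K/\varepsilon))$ fine solves. In contrast, on long time intervals and for $\varepsilon\le 1/K$, every fixed polynomial acceleration of synchronous Parareal needs $\Omega(K\log(1/\varepsilon))$ solves per slice in the worst case, and every linear-span method that sweeps over all slices needs $\Omega(\sqrt K\log(1/\varepsilon))$. The new scheme attains the best number of rounds of the first class, up to a constant, with a fraction $O(\log^2K/K)$ of its processors. The result applies to heat equations with high-contrast conductivity frozen on each slice, uniformly in the mesh and the time steps.
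\end{abstract}

\section{Introduction}

Time parallelism offers a way to use more processors once the spatial parallelism of a simulation is exhausted. The Parareal scheme \cite{LMT} splits the time interval into $p$ slices, applies an expensive fine propagator on all of them concurrently, and couples the results through a cheap coarse propagator. Its convergence on parabolic problems is well understood \cite{GV,South}. Its main weakness is the amount of work. After $k$ iterations each slice has been solved about $k$ times, so the parallel efficiency is at most of order $1/k$ \cite{FC,Aub}, and $k$ is small only if the coarse propagator is good. Much research therefore goes into better coarse propagators, whether optimized \cite{JLZ,LLZZ}, multiscale \cite{LH} or of low rank \cite{GOR}. Other approaches make the early fine solves cheaper \cite{Min,MM}, or randomize the initial values \cite{PTSA} or the coarse propagator \cite{LZ}.

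Asynchronous iterations \cite{CM,Bau} update arbitrary subsets of the unknowns from outdated data. Magoul\`es \& Gbikpi-Benissan \cite{MG} brought them to Parareal, with scaling and fault resilience in view, and asked how much parallel performance could be recovered in this way. They proved convergence under the condition $\|\cG\|+\|\cF-\cG\|<1$, where $\cF$ and $\cG$ are the fine and coarse propagators. In their cost model, the gain over synchronous Parareal comes from hiding communication, and it disappears when communication is free. A related multigrid variant shortens the sequential coarse solve by truncating it \cite{HSF}.

This paper proves a gain of a different kind, which is unbounded even with free communication and identical processors. We consider self-adjoint dissipative problems and measure the quality of the coarse propagator by the ratio $K$ of spectral equivalence between $I-\cF$ and $I-\cG$. For a heat equation whose coarse model ignores the variations of the conductivity, one can take for $K$ twice the contrast. For a tolerance $\varepsilon\le1/K$, the worst-case numbers of fine solves per slice, on arbitrarily many slices, compare as follows.
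\begin{center}
\begin{tabular}{ll}
\hline\noalign{\smallskip}
Synchronous Parareal, any fixed polynomial acceleration & $\Omega(K\log(1/\varepsilon))$\\
Any linear-span method solving all slices in each round & $\Omega(\sqrt K\log(1/\varepsilon))$\\
The asynchronous scheme of this paper & $O(\log^2K\,\log(1/\varepsilon))$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
The last line is the main result. It remains valid with up to $p\log^2K/K$ concurrent workers, which may run at arbitrary speeds or crash, provided that their timing does not depend on the slices they draw and that the shared data survive. Thus a poor coarse propagator limits the number of processors that the scheme can use, but has little effect on the number of fine solves. The scheme differs from that of \cite{MG}: the slices are drawn at random, and the corrections are averaged with memory before they enter the coarse sweep.

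Several ingredients are borrowed. Random selection in asynchronous linear solvers is analyzed in \cite{ADG}, and randomized methods are known to outperform Krylov methods on some other classes of systems \cite{LS,DNRY}. Our estimator of the corrections is that of SAGA \cite{SAGA}. Combining several memory lengths to gain damping appears in aggregated momentum \cite{Agg} and in rational approximations of fractional-order controllers \cite{Ous}. The proof closes with a mean-square small-gain argument in the spirit of \cite{WB}, and the rule that drops overly late results comes from \cite{Ring}. The two lower bounds adapt classical arguments on waveform relaxation \cite{Nev,Lub} and on first-order methods \cite{Nes}. To our knowledge, the scheme and its polylogarithmic bound are new. The bound rests on causality: a sampling error made on one slice only travels forward in time, where it is dissipated, and the averages are designed to preserve enough of this dissipation.

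Section \ref{sec:async} defines averaged asynchronous iterations and gives the tools for their analysis. Section \ref{sec:apr} applies them to Parareal and proves the convergence theorem. Section \ref{sec:perf} derives the cost of two implementations and the synchronous lower bounds. Section \ref{sec:heat} treats the heat equation, and Section \ref{sec:conclu} concludes.

\section{Averaged asynchronous iterations}
\label{sec:async}

\subsection{Computational model}

Let $H$ be a real Hilbert space with norm $|\cdot|$, complexified when needed, and let $f:H^p\to H^p$ have a fixed point $d^*$. Let $q$ divide $p$, and split $\{1,\dots,p\}$ into groups of $q$ consecutive indices. At iteration $n\ge1$, the set $P^{(n)}$ contains one index from each group, all draws being uniform and independent. In particular, $q=p$ means one update at a time, and $q=1$ means a full sweep.

Iteration $n$ reads an earlier iterate $d^{r(n)}$, where, for some integer $\tau\ge1$,
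\begin{equation}
\label{eq:delay}
\max\{0,n-\tau\}\le r(n)\le n-1 .
\end{equation}
The sequence $r$ is arbitrary but does not depend on the draws, and we treat it as deterministic. A table $m^n$ stores the latest value computed for each component:
\begin{equation}
\label{eq:table}
m_i^n=\begin{cases} f_i(d^{r(n)}), & i\in P^{(n)},\\ m_i^{n-1}, & i\notin P^{(n)}.\end{cases}
\end{equation}
The choice $d^n=m^n$ would give classical asynchronous iterations. We instead keep $L+1$ running averages and set
\begin{equation}
\label{eq:scheme}
\begin{aligned}
g^n&=m^{n-1}+q\,(m^n-m^{n-1}),\\
a^{l,n}&=(1-\mu_l)\,a^{l,n-1}+\mu_l\,g^n,\qquad l=0,\dots,L,\\
d^n&=\sum_{l=0}^L w_l\,a^{l,n},
\end{aligned}
\end{equation}
starting from $m^0=a^{l,0}=d^0$. Given $K\ge4$, the parameters are
\begin{equation}
\label{eq:param}
\begin{gathered}
L=\lceil\log_2K\rceil,\qquad \mu=\frac{c_0}{qL^2+\tau K},\qquad \mu_l=2^l\mu,\\
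w_l=\frac{2^{-l}}{L}\quad(1\le l\le L),\qquad w_0=1-\sum_{l=1}^Lw_l .
\end{gathered}
\end{equation}
The absolute constant $c_0\in(0,1/4]$ is fixed in the proof of Theorem \ref{theo:main}. Until then, $C$ denotes absolute constants that do not depend on $c_0$. We will use
\begin{equation}
\label{eq:facts}
q\mu L^2\le c_0,\qquad \tau K\mu\le c_0,\qquad \mu_L\le\tfrac12,\qquad \sum_l w_l\mu_l\le2\mu,\qquad w_l\ge\frac{\mu}{L\mu_l},
\end{equation}
where the last inequality also holds for $l=0$ because $L\ge2$.

Put $g^n=d^n=d^0$ for $n\le0$. Then $d=\kappa*g$ on $\mathbb Z$, with the kernel
\[
\kappa_n=\sum_lw_l\mu_l(1-\mu_l)^n\quad(n\ge0),\qquad \kappa_n=0\quad(n<0),\qquad\sum_n\kappa_n=1 .
\]

\subsection{Analysis tools}

Let $\sigma=1+\mu/4$. For a sequence $h=(h^n)_{n\in\mathbb Z}$ and a Hilbert seminorm $\|\cdot\|_X$, write
\[
[h]_X^2=\sum_n\sigma^{2n}\|h^n\|_X^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|\hat h(\theta)\|_X^2\,d\theta,
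\qquad \hat h(\theta)=\sum_n\sigma^ne^{\ii n\theta}h^n ,
\]
and $(\nabla h)^n=h^n-h^{n-1}$. The first lemma collects the properties of the averages.

\begin{lemma}
\label{lem:kernel}
Let $\phi=\hat\kappa$ and $\delta=\Re\phi+1/K$. For $|\theta|\le\pi$,
\begin{gather}
|\phi|^2\le\tfrac43\Re\phi,\qquad |\phi|\le\frac{C\mu}{\mu+|\theta|},\qquad |1-\sigma e^{\ii\theta}|\,|\phi|\le C\mu,\label{eq:k1}\\
\frac{|\phi|}{\delta}\le CL,\qquad\int_{-\pi}^{\pi}\frac{|\phi|^2}{\delta}\,d\theta\le C\mu L^2 .\label{eq:k2}
\end{gather}
Moreover,
\begin{equation}
\label{eq:k3}
\sigma^n\kappa_n\le2\mu,\qquad\sum_n\sigma^{2n}\kappa_n^2\le C\mu,\qquad\sum_n\sigma^n|\kappa_n-\kappa_{n-1}|\le C\mu .
\end{equation}
\end{lemma}
\begin{proof}
Put $b_l=\sigma(1-\mu_l)$, so that $b_l\ge1/2$ and $\frac34\mu_l\le1-b_l\le\mu_l$. We have $\phi=\sum_lw_l\phi_l$ with $\phi_l=\mu_l/(1-b_le^{\ii\theta})$, and
\[
\Re\phi_l=\frac{1-b_l\cos\theta}{\mu_l}\,|\phi_l|^2\ge\tfrac34|\phi_l|^2 .
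\]
Convexity gives the first bound in \eqref{eq:k1}. The quantity
\[
|1-b_le^{\ii\theta}|^2=(1-b_l)^2+4b_l\sin^2(\theta/2)
\]
lies between two absolute multiples of $(\mu_l+|\theta|)^2$. With $\sum_lw_l\mu_l\le2\mu$ and $|1-\sigma e^{\ii\theta}|\le\mu+|\theta|$, this gives the other two bounds.

If $|\theta|\le K\mu$, take the least $l$ with $\mu_l\ge|\theta|$. Then $|\phi_l|\ge1/C$ and $\mu_l\le2(\mu+|\theta|)$, so
\[
\delta\ge w_l\Re\phi_l\ge\frac{\mu}{CL(\mu+|\theta|)} .
\]
If $|\theta|>K\mu$, then $|\phi|\le C/K$ and $\delta\ge1/K$. In both cases $|\phi|/\delta\le CL$. Furthermore,
\[
\int_{-\pi}^{\pi}\frac{|\phi|^2}{\delta}\,d\theta
\le CL\int_0^{K\mu}\frac{\mu\,d\theta}{\mu+\theta}+CK\int_{K\mu}^\infty\frac{\mu^2\,d\theta}{\theta^2}\le C\mu L^2 .
\]

Finally, $\sigma^n\kappa_n=\sum_lw_l\mu_lb_l^n\le2\mu$ for $n\ge0$, and $\sum_n\sigma^n\kappa_n=\phi(0)\le4/3$. This gives the first two bounds in \eqref{eq:k3}. The last sum in \eqref{eq:k3} equals $\sum_lw_l\mu_l\big(1+\sigma\mu_l/(1-b_l)\big)\le C\mu$.
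\end{proof}

\begin{remark}
With a single average, which amounts to ordinary relaxation, the integral in \eqref{eq:k2} would be of order $\mu\sqrt K$. The faster averages hardly change the modulus of $\phi$, but they increase its real part at all frequencies between $\mu$ and $K\mu$.
\end{remark}

Delays enter through the operator $\cD$ given by $(\cD h)^n=h^n-h^{r(n)}$ for $n\ge1$ and $(\cD h)^n=0$ for $n\le0$.

\begin{lemma}
\label{lem:delay}
Every sequence $h$ satisfies
\[
[\cD h]_X\le2\tau\,[\nabla h]_X,\qquad [\cD h]_X\le2\sqrt\tau\sum_n\sigma^n\|(\nabla h)^n\|_X .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:delay} and $\sigma^\tau\le e^{\tau\mu/4}\le2$,
\[
\sigma^n\|(\cD h)^n\|_X\le2\sum_{j=0}^{\tau-1}\sigma^{n-j}\|(\nabla h)^{n-j}\|_X .
\]
Apply Young's convolution inequality, with the indicator of $\{0,\dots,\tau-1\}$ taken in $\ell^1$ for the first bound and in $\ell^2$ for the second.
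\end{proof}

For $n\ge1$, define the innovation and the sampling error by
\[
\Delta^n=f(d^{r(n)})-m^{n-1},\qquad\xi^n=g^n-f(d^{r(n)}),
\]
and set both to zero for $n\le0$. Let $\Pi_j$ be the projection of $H^p$ that keeps only component $j$.

\begin{lemma}
\label{lem:noise}
Let $\mathcal L_1,\dots,\mathcal L_N$ be deterministic linear maps from $H^p$ to a space with a Hilbert seminorm $\|\cdot\|$. Then
\[
\E\Big\|\sum_{n=1}^N\mathcal L_n\xi^n\Big\|^2\le q\sum_{n=1}^N\sum_{j=1}^p\E\|\mathcal L_n\Pi_j\Delta^n\|^2 .
\]
\end{lemma}
\begin{proof}
We have $\xi^n=q\sum_{j\in P^{(n)}}\Pi_j\Delta^n-\Delta^n$, and $\Delta^n$ is determined by the draws before iteration $n$. Given those draws, $\mathcal L_n\xi^n$ is a sum of independent centered terms, one per group. The variance of a term is at most its second moment before centering, which is $q\sum_j\|\mathcal L_n\Pi_j\Delta^n\|^2$ with $j$ ranging over the group. Different iterations contribute orthogonal martingale differences.
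\end{proof}

\section{Averaged Parareal asynchronous iterations}
\label{sec:apr}

\subsection{Computational model}

Let $F_i:H\to H$ be the fine propagator on slice $i$. The goal is the sequential solution
\[
\lambda_0^*=u^{(0)},\qquad\lambda_i^*=F_i(\lambda_{i-1}^*),\qquad i=1,\dots,p .
\]
Let the coarse propagators $G_i$ be affine, with a common linear part $\cG$. For corrections $d\in H^p$, a \emph{coarse sweep} computes
\[
\Lambda_0(d)=u^{(0)},\qquad\Lambda_i(d)=G_i(\Lambda_{i-1}(d))+d_i .
\]
Define
\begin{equation}
\label{eq:f}
f_i(d)=F_i(\Lambda_{i-1}(d))-G_i(\Lambda_{i-1}(d)).
\end{equation}
This mapping has the fixed point $d_i^*=\lambda_i^*-G_i(\lambda_{i-1}^*)$, and $\Lambda(d^*)=\lambda^*$. Synchronous Parareal is the iteration $d^{k+1}=f(d^k)$, usually started from $d^0=0$. Our scheme is \eqref{eq:table}--\eqref{eq:param} applied to \eqref{eq:f}, with output $\lambda^n=\Lambda(d^n)$. Each of its iterations takes $p/q$ fine solves.

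We assume that $\cG$ is self-adjoint with $\|\cG\|<1$, and that there are self-adjoint operators $\cF_i$ such that, in the sense of quadratic forms,
\begin{equation}
\label{eq:H1}
0\le\cF_i\le\cG,\qquad I-\cF_i\le K(I-\cG).
\end{equation}
No constant below depends on $1-\|\cG\|$. Write
\[
A_i=I-\cF_i,\qquad B=I-\cG,\qquad Q_i=A_i-B,\qquad |y|_S^2=\langle Sy,y\rangle .
\]
The main case is that of an affine $F_i$ with linear part $\cF_i$. The proof also tolerates a small remainder, which may be nonsymmetric or nonlinear:
\begin{equation}
\label{eq:H2}
F_i(\lambda_{i-1}^*+y)=\lambda_i^*+\cF_iy+R_i(y),\qquad|R_i(y)|_{A_i^{-1}}\le\frac{c_0}{L}\,|y|_{A_i},\qquad y\in H .
\end{equation}

\begin{remark}
Spectral equivalence is enough for \eqref{eq:H1}. Suppose that $\cF_i\ge0$ and
\[
c_1(I-\cG)\le I-\cF_i\le c_2(I-\cG),\qquad 0<c_1\le c_2 .
\]
Then \eqref{eq:H1} holds for the rescaled coarse propagator $I-c_1(I-\cG)$, with $K=\max\{4,c_2/c_1\}$. Note also that \eqref{eq:H1} allows $\|\cG\|+\|\cF_i-\cG\|$ to be as large as $2-2/K$, well outside the convergence condition of \cite{MG}.
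\end{remark}

We measure trajectories $y\in H^p$, with $y_0=0$, and corrections $x\in H^p$ by
\[
\|y\|_A^2=\sum_{i=1}^p|y_{i-1}|_{A_i}^2,\qquad\|x\|_*^2=\sum_{i=1}^p|x_i|_{A_i^{-1}}^2 .
\]
These are discrete forms of the $L^2(H^1)$ and $L^2(H^{-1})$ norms. Put $(\mathsf Qy)_i=Q_iy_{i-1}$. Since $0\le Q_i\le A_i\le I$,
\begin{equation}
\label{eq:norms}
\|\mathsf Qy\|_*\le\|y\|_A,\qquad\sum_i|x_i|^2\le\|x\|_*^2 .
\end{equation}

\subsection{Convergence conditions}

For $\varphi\in\mathbb C$, let $y=\Gamma_\varphi x$ be the solution of
\[
y_0=0,\qquad y_i=(\cG-\varphi Q_i)\,y_{i-1}+x_i .
\]
This is the coarse evolution for $\varphi=0$ and the linear fine evolution for $\varphi=1$. The next lemma bounds the amplification of a general source by a multiple of $\delta^{-1}$, and that of a source on a single slice by a multiple of $\delta^{-1/2}$. By Lemma \ref{lem:noise}, only the second bound matters for sampling errors.

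\begin{lemma}
\label{lem:energy}
Assume \eqref{eq:H1}. Let $|\varphi|^2\le\frac43\Re\varphi$ and $\delta=\Re\varphi+1/K$. Then
\begin{equation}
\label{eq:energy}
\|\Gamma_\varphi x\|_A\le\frac7\delta\,\|x\|_*,\qquad\|\Gamma_\varphi\Pi_jx\|_A^2\le\frac3\delta\,|x_j|^2 ,
\end{equation}
and $\max_i|(\Gamma_0x)_i|^2\le4K\|x\|_*^2$.
\end{lemma}
\begin{proof}
Fix $i$, drop it from $A_i$ and $Q_i$, and write
\[
y=y_{i-1},\qquad y'=y_i,\qquad u=A^{-1}x_i,\qquad h=u-\varphi y .
\]
Then $y'=\cG y+Qh+Bu$. Since $0\le Q\le\cG$,
\[
\begin{aligned}
2\Re\langle\cG y,y'\rangle&=|y|_\cG^2+|y'|_\cG^2-|y'-y|_\cG^2,\\
2\Re\langle Qh,y'\rangle&\le2\Re\langle Qh,y\rangle+|h|_Q^2+|y'-y|_\cG^2,\\
2\Re\langle Bu,y'\rangle&\le|u|_B^2+|y'|_B^2 .
\end{aligned}
\]
The left sides add up to $2|y'|^2$. As $\cG+B=I$ and $y+h=(1-\varphi)y+u$, we obtain
\[
|y'|^2\le|y|^2-|y|_B^2-|y|_Q^2+|(1-\varphi)y+u|_Q^2+|u|_B^2 .
\]
The number $\chi=1-|1-\varphi|^2$ satisfies $0\le\frac23\Re\varphi\le\chi\le1$. Hence
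\[
B+\chi Q\ge\max\{\chi,1/K\}\,A\ge\tfrac\delta3A .
\]
Expanding the square and using $|1-\varphi|\le1$ gives
\begin{equation}
\label{eq:step}
|y_i|^2+\tfrac\delta3|y_{i-1}|_{A_i}^2\le|y_{i-1}|^2+2|y_{i-1}|_{A_i}|x_i|_{A_i^{-1}}+|x_i|_{A_i^{-1}}^2 .
\end{equation}

Summation over $i$ yields
\[
\tfrac\delta3\|\Gamma_\varphi x\|_A^2\le2\|\Gamma_\varphi x\|_A\|x\|_*+\|x\|_*^2 .
\]
Since $\delta\le2$, the first bound follows. For the source $\Pi_jx$, we have $y_i=0$ for $i<j$ and $y_j=x_j$. Summing \eqref{eq:step} over $i>j$ gives the second bound. For $\varphi=0$, \eqref{eq:step} implies $|y_i|^2\le|y_{i-1}|^2+(3K+1)|x_i|_{A_i^{-1}}^2$, which gives the last one.
\end{proof}

\begin{theorem}
\label{theo:main}
There are absolute constants $c_0\in(0,1/4]$ and $C$ with the following property. Let $K\ge4$, assume \eqref{eq:H1} and \eqref{eq:H2}, and let the delays satisfy \eqref{eq:delay} and be independent of the draws. Then, for every $p$, every divisor $q$ of $p$, every $d^0$ and every $n\ge0$, the scheme \eqref{eq:table}--\eqref{eq:param} applied to \eqref{eq:f} satisfies
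\[
\E\Big(\|d^n-d^*\|_*^2+\max_i|\lambda_i^n-\lambda_i^*|^2\Big)
\le CK^4\exp\Big(-\frac{c_0\,n}{4(qL^2+\tau K)}\Big)\,\|d^0-d^*\|_*^2 .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the error equation.} Put $x^n=d^n-d^*$ and $e^n=\lambda^n-\lambda^*=\Gamma_0x^n$. Let $v^n=f(d^{r(n)})-d^*$ for $n\ge1$ and $v^n=x^0$ for $n\le0$. Then
\begin{equation}
\label{eq:conv}
x=\kappa*(v+\xi).
\end{equation}
Define $s^n=v^n+\mathsf Qe^n$. For $n\ge1$ we have $v_i^n=-Q_ie_{i-1}^{r(n)}+R_i(e_{i-1}^{r(n)})$. By \eqref{eq:H2}, \eqref{eq:norms} and Lemma \ref{lem:energy} with $\varphi=0$,
\begin{equation}
\label{eq:s}
\|s^n\|_*\le\begin{cases}2\|(\cD e)^n\|_A+\dfrac{c_0}L\|e^n\|_A, & n\ge1,\\[4pt] 8K\|x^0\|_*, & n\le0 .\end{cases}
\end{equation}
As sequences in $n$, the errors satisfy
\[
e_i=\cG e_{i-1}-\kappa*(Q_ie_{i-1})+\kappa*(s_i+\xi_i),\qquad e_0=0 .
\]
Solving this finite recursion gives $e=\cH(s+\xi)$, where $\cH$ is a deterministic convolution operator, causal in $n$, with
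\[
\widehat{\cH h}(\theta)=\phi(\theta)\,\Gamma_{\phi(\theta)}\,\hat h(\theta).
\]
By \eqref{eq:k1}, Lemma \ref{lem:energy} applies to $\varphi=\phi(\theta)$ for every $\theta$.

\emph{Step 2: response to a general input.} We combine the first bound of \eqref{eq:energy} with \eqref{eq:k2}. We also combine it with \eqref{eq:k1}, $\delta\ge1/K$ and Lemma \ref{lem:delay}. For every sequence $h$, this gives
\begin{equation}
\label{eq:gen}
[\cH h]_A\le CL\,[h]_*,\qquad[\cD\cH h]_A\le2\tau[\nabla\cH h]_A\le C\tau K\mu\,[h]_* .
\end{equation}

\emph{Step 3: response to an impulse.} Let $h$ vanish except at one iteration $k$, where $h^k=b$ and $b=\Pi_jb$ is supported on one slice. We claim that
\begin{equation}
\label{eq:imp}
[\cH h]_A^2\le C\mu L^2\,\sigma^{2k}|b_j|^2,\qquad[\cD\cH h]_A^2\le C\mu\,\sigma^{2k}|b_j|^2 .
\end{equation}
The first bound follows from the second bound of \eqref{eq:energy} and the integral in \eqref{eq:k2}. For the other one, split $\cH h=y+\tilde y$, where
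\[
y^n=\kappa_{n-k}\,\Gamma_0b,\qquad\hat{\tilde y}=\phi\,(\Gamma_\phi-\Gamma_0)\,\hat h .
\]
The second bound of Lemma \ref{lem:delay}, \eqref{eq:k3} and $\|\Gamma_0b\|_A^2\le3K|b_j|^2$ give
\[
[\cD y]_A^2\le C\tau K\mu^2\,\sigma^{2k}|b_j|^2 .
\]
Next, $\|(\Gamma_\phi-\Gamma_0)b\|_A\le2\sqrt{3K}\,|b_j|$ by the triangle inequality. The identity $\Gamma_\phi-\Gamma_0=-\phi\,\Gamma_\phi\mathsf Q\,\Gamma_0$ bounds the same quantity by $7K|\phi|\sqrt{3K}\,|b_j|$. Hence, by the first bound of Lemma \ref{lem:delay} and \eqref{eq:k1},
\[
[\cD\tilde y]_A^2\le C\tau^2\mu^2K\,\sigma^{2k}|b_j|^2\int_{-\pi}^\pi\min\Big\{1,\frac{K^2\mu^2}{\theta^2}\Big\}\,d\theta
\le C\tau^2K^2\mu^3\,\sigma^{2k}|b_j|^2 .
\]
Since $\tau K\mu\le1$, \eqref{eq:imp} follows.

\emph{Step 4: closing the estimates.} Fix $N\ge0$. For a random sequence $h$, write
\[
\{h\}_X^2=\E\sum_{n\le N}\sigma^{2n}\|h^n\|_X^2 .
\]
This is finite for all the sequences below, because they are constant for $n\le0$ and the first $N$ iterations have finitely many outcomes. Put
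\[
Y=\{s\}_*+\sqrt{q\mu}\,\{\Delta\}_*,\qquad Z=K\mu^{-1/2}\|x^0\|_* .
\]
The operators $\cH$ and $\cD$ are causal. To estimate $e$ and $\cD e$ up to iteration $N$, we may therefore replace $s^n$ and $\xi^n$ by zero for $n>N$. We apply \eqref{eq:gen} to $s$ for each outcome, and we apply Lemma \ref{lem:noise} with \eqref{eq:imp} and \eqref{eq:norms} to $\xi$. The triangle inequality then gives
\begin{equation}
\label{eq:ed}
\{e\}_A\le CLY,\qquad\{\cD e\}_A\le Cc_0\{s\}_*+C\sqrt{q\mu}\,\{\Delta\}_* .
\end{equation}
In particular,
\begin{equation}
\label{eq:v}
\{v\}_*\le\{s\}_*+\{e\}_A\le CLY .
\end{equation}

Let $M_n=\E\|m^n-d^*\|_*^2$. Each index is drawn with probability $1/q$, independently of $v^n$ and $m^{n-1}$, so
\[
M_n=\Big(1-\frac1q\Big)M_{n-1}+\frac1q\,\E\|v^n\|_*^2,\qquad n\ge1 .
\]
By \eqref{eq:facts}, $\sigma^2\le1+1/(2q)$, and thus $\sigma^2(1-1/q)\le1-1/(2q)$. It follows that
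\[
\sum_{n=0}^N\sigma^{2n}M_n\le2q\|x^0\|_*^2+2\{v\}_*^2\le2Z^2+2\{v\}_*^2 .
\]
As $\Delta^n=v^n-(m^{n-1}-d^*)$ for $n\ge1$, we get $\{\Delta\}_*\le C(Z+LY)$. With $\sqrt{q\mu}\le\sqrt{c_0}/L$, this gives
\begin{equation}
\label{eq:U}
\sqrt{q\mu}\,\{\Delta\}_*\le CZ+C\sqrt{c_0}\,Y .
\end{equation}
Since $\sum_{n\le0}\sigma^{2n}\le C/\mu$, the bounds \eqref{eq:s}, \eqref{eq:ed} and \eqref{eq:U} yield
\[
\{s\}_*\le CZ+2\{\cD e\}_A+\frac{c_0}L\{e\}_A\le CZ+C\sqrt{c_0}\,Y .
\]
Adding \eqref{eq:U}, we obtain $Y\le CZ+C\sqrt{c_0}\,Y$. We now fix $c_0$ so that $C\sqrt{c_0}\le1/2$ in this inequality. Then $Y\le CZ$, uniformly in $N$.

\emph{Step 5: the error at iteration $N$.} In \eqref{eq:conv}, apply the Cauchy--Schwarz inequality to the part containing $v$, and Lemma \ref{lem:noise} to the part containing $\xi$. By \eqref{eq:k3} and \eqref{eq:v},
\[
\sigma^{2N}\,\E\|x^N\|_*^2\le C\mu\{v\}_*^2+Cq\mu^2\{\Delta\}_*^2\le C\mu L^2Y^2\le CK^2L^2\|x^0\|_*^2 .
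\]
Lemma \ref{lem:energy} gives $\max_i|e_i^N|^2\le4K\|x^N\|_*^2$. The theorem follows from $L^2\le CK$ and $\sigma^2\ge e^{\mu/4}$.
\end{proof}

\begin{remark}
The norm of the initial error hides no factor of $p$. If $F_i=\cF_i$, $G_i=\cG$ and $d^0=0$, then $d_i^*=-Q_i\lambda_{i-1}^*$ and $|\lambda_i^*|^2\le|\lambda_{i-1}^*|^2-|\lambda_{i-1}^*|_{A_i}^2$. Therefore
\begin{equation}
\label{eq:init}
\|d^0-d^*\|_*\le|u^{(0)}| .
\end{equation}
\end{remark}

\section{Performance analysis}
\label{sec:perf}

\subsection{Computational cost}

Let $0<\varepsilon<1$. Under the assumptions of Theorem \ref{theo:main}, the root mean squares of $\|d^n-d^*\|_*$ and of $\max_i|\lambda_i^n-\lambda_i^*|$ are at most $\varepsilon\|d^0-d^*\|_*$ after
\begin{equation}
\label{eq:neps}
n_\varepsilon=O\big((qL^2+\tau K)\log(K/\varepsilon)\big)
\end{equation}
iterations. We say that accuracy $\varepsilon$ is then reached. The scheme stores $O(L)$ vectors per slice. We describe two implementations on $J$ processors.

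The first one is a pipeline, as in \cite{Aub,MG}. Each processor owns one group of $q=p/J$ slices, and $\tau=1$. At iteration $n$, a processor draws one of its slices and performs the fine solve from $\lambda^{n-1}$. It then receives the boundary value of $\lambda^n$ from its predecessor, updates its averages, makes $q$ coarse steps, and sends the result to its successor. Let $\cC_F$ be the cost of a fine solve. Let $\cC_G$ be the cost of a coarse step, including the $O(L)$ vector operations of its slice. We take communication to be free.

\begin{proposition}
\label{prop:pipe}
Assume \eqref{eq:H1} and \eqref{eq:H2}. The pipeline reaches accuracy $\varepsilon$ in time
\[
p\,\cC_G+n_\varepsilon(\cC_F+q\,\cC_G).
\]
If $q\ge K/L^2$ and $\cC_F\ge\max\{q,J\}\,\cC_G$, its parallel efficiency with respect to sequential fine integration is at least
\[
\frac1{CL^2\log(K/\varepsilon)} .
\]
\end{proposition}
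\begin{proof}
By induction on $n$ and $j$, processor $j$ completes iteration $n$ at time $jq\,\cC_G+n(\cC_F+q\,\cC_G)$. Under the two additional conditions, the total time is at most
\[
(q+2n_\varepsilon)\,\cC_F\le CqL^2\log(K/\varepsilon)\,\cC_F .
\]
The sequential time is $Jq\,\cC_F$.
\end{proof}

In the second implementation, no fine solve waits for another one. Take $q=p$ and $\tau=2J$. A reliable coordinator holds the table, the averages and the iteration counter. Whenever the counter reaches a multiple $r$ of $J$, the coordinator computes $\lambda^r$ before serving further requests. A free worker draws a slice $i$, reads $\lambda_{i-1}^r$ from the latest sweep, and computes $f_i(d^r)$. If the counter equals $n-1$ when the result arrives, the result is accepted as iteration $n$ when $n-r\le2J$, and is dropped otherwise.

\begin{proposition}
\label{prop:pool}
Assume \eqref{eq:H1} and \eqref{eq:H2}. Let the workers have arbitrary, time-varying speeds and be allowed to crash, the order of all events being independent of the drawn slices. Then iteration $n_\varepsilon$, and hence accuracy $\varepsilon$, is reached at the latest when the workers have together returned
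\[
2n_\varepsilon=O\big((p\log^2K+JK)\log(K/\varepsilon)\big)
\]
fine solves. At most $2+n_\varepsilon/J$ coarse sweeps are needed.
\end{proposition}
\begin{proof}
Given the order of events, the slices of the accepted jobs are independent and uniform, and \eqref{eq:delay} holds. Theorem \ref{theo:main} therefore applies.

A job that reads $\lambda^r$ starts when the counter is at most $r+J-1$. If it is dropped, it ends when the counter is at least $r+2J$. The jobs of one worker do not overlap. Thus, when the counter equals $n$, each worker has had at most $n/J$ results dropped, and at most $2n$ results have been returned in total. There is one sweep for each multiple of $J$, and one for the output.
\end{proof}

\subsection{Performance gain}

We now bound from below the work of methods that solve on every slice in each round. For a linear problem, let $\mathcal E_p$ be the iteration matrix of synchronous Parareal on $p$ slices, so that $f(d)-d^*=\mathcal E_p(d-d^*)$. After $k$ iterations with relaxation, momentum or Chebyshev acceleration, the error is
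\[
\psi(I-\mathcal E_p)(d^0-d^*),
\]
where $\psi$ is a polynomial of degree at most $k$ with $\psi(0)=1$. We call the acceleration \emph{fixed} if $\psi$ depends neither on $p$ nor on the initial error. The next bound also allows the synchronous method to rescale the coarse propagator in any stable way.

\begin{proposition}
\label{prop:poly}
Let $K\ge4$, $H=\mathbb R^2$ and $F_i=\operatorname{diag}(1-1/K,\,0)$, so that \eqref{eq:H1} holds with $\cG=(1-1/K)I$. For every coarse propagator $\gamma I$ with $-1<\gamma<1$, and every polynomial $\psi$ of degree at most $k$ with $\psi(0)=1$,
\[
\lim_{p\to\infty}\|\psi(I-\mathcal E_p)\|_*\ge e^{-48k/K}.
\]
\end{proposition}
\begin{proof}
The two modes decouple, and on each of them $\|\cdot\|_*$ is a multiple of the Euclidean norm. On the mode with fine eigenvalue $\nu$, the matrix $I-\mathcal E_p$ is lower triangular Toeplitz with symbol
\[
\omega_\nu(z)=\frac{1-\nu z}{1-\gamma z}.
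\]
The limit $M$ in the statement therefore exists and equals the maximum of $|\psi(\omega_\nu(z))|$ over both modes and $|z|\le1$.

The image of the closed unit disc under $\omega_\nu$ is a disc centered on the real axis, possibly a point, which contains $\omega_\nu(0)=1$ and $\omega_\nu(1)$. Put $t=K(1-\gamma)$. Then $|\psi|\le M$ on the disc $D_1$ whose diameter joins $1/t$ to $1$, and on the disc $D_2$ whose diameter joins $1$ to $K/t$. By the maximum principle, a bound $M$ on a disc of center $c$ and radius $\varrho$ implies
\begin{equation}
\label{eq:bern}
|\psi(\omega)|\le M\,(|\omega-c|/\varrho)^k,\qquad|\omega-c|\ge\varrho .
\end{equation}

If $t\le2$ or $t\ge K/2$, the endpoints of one of the two diameters have a ratio of at least $K/2$. Then \eqref{eq:bern} at $\omega=0$ gives
\[
1\le M\Big(\frac{K+2}{K-2}\Big)^k\le Me^{8k/K}.
\]

Otherwise, $D_2$ has radius at least $K/(4t)$, while $D_1$ has center $c=(1+1/t)/2$ and radius $\varrho=(1-1/t)/2$. The circle $|\omega-c|=1$ lies within distance $2$ of $D_2$, so $|\psi|\le Me^{8tk/K}$ on it by \eqref{eq:bern}. Hadamard's three-circle theorem, with center $c$ and radii $\varrho<c<1$, gives
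\[
1=|\psi(0)|\le Me^{8\beta tk/K},\qquad\beta=\frac{\log(c/\varrho)}{\log(1/\varrho)}\le\frac{4/t}{\log2}\le\frac6t .
\qedhere
\]
\end{proof}

\begin{remark}
The term $\tau K$ in \eqref{eq:neps} cannot be removed by another choice of averages. Take a linear problem and $r(n)=\tau\lfloor(n-1)/\tau\rfloor$. For any causal kernel of sum one, \eqref{eq:conv} shows by induction that $\E x^n=\psi(I-\mathcal E_p)x^0$, with $\psi(0)=1$ and $\deg\psi\le\lceil n/\tau\rceil$. Proposition \ref{prop:poly} then applies to the mean error, for a fixed kernel and $p\to\infty$.
\end{remark}

A weaker bound holds for a much larger class. A \emph{linear-span method} works in rounds of concurrent fine solves. Between rounds it may form arbitrary linear combinations of $u^{(0)}$ and of all vectors obtained so far, on any slices, and apply the coarse propagator at will. Its coefficients may depend on the data. This includes Krylov acceleration and transforms in time.

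\begin{proposition}
\label{prop:span}
For every $K\ge4$, there is an affine problem satisfying \eqref{eq:H1} on which the corrections $d$ produced by any linear-span method in $k$ rounds satisfy
\[
\liminf_{p\to\infty}\frac{\|d-d^*\|_*}{\|d^*\|_*}\ge\frac{\varrho^k}{\sqrt K},\qquad\varrho=\frac{\sqrt K-1}{\sqrt K+1}.
\]
\end{proposition}
\begin{proof}
We use the tridiagonal example of \cite{Nes}. Let $H=\ell^2$ with basis $\mathbf e_1,\mathbf e_2,\dots$, and let
\[
A=\frac1KI+\frac{K-1}{4K}\operatorname{tridiag}(-1,2,-1),\qquad\bar u=(\varrho^j)_{j\ge1}.
\]
Then $I/K\le A\le I$. Since $\varrho+1/\varrho-2=4/(K-1)$, we have $A\bar u=\frac{K-1}{4K}\mathbf e_1$. Take
\[
u^{(0)}=0,\qquad F_i(u)=u-A(u-\bar u),\qquad G_i(u)=(1-1/K)u .
\]
After $k$ rounds, every available vector lies in the span of $\mathbf e_1,\dots,\mathbf e_k$. The distance from $\bar u$ to this span is $\varrho^k|\bar u|$. As $i\to\infty$, we have $\lambda_i^*\to\bar u$ and hence $d_i^*\to\bar u/K$. The claim follows by averaging over the slices and using $|y|\le|y|_{A^{-1}}\le\sqrt K\,|y|$.
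\end{proof}

\begin{corollary}
\label{cor:gain}
Let $K\ge4$ and $\varepsilon\le1/K$. Consider the affine problems satisfying \eqref{eq:H1}, and require accuracy $\varepsilon$ uniformly in the number of slices.
\begin{enumerate}
\item With $q=\lceil K/L^2\rceil$ dividing $p$ and $\tau=1$, the asynchronous scheme needs $O(K\log(1/\varepsilon))$ rounds and coarse sweeps, on at most $pL^2/K$ processors. It performs $O(\log^2K\,\log(1/\varepsilon))$ fine solves per slice on average.
\item Synchronous Parareal with any fixed polynomial acceleration needs at least $\frac K{48}\log(1/\varepsilon)$ rounds in the worst case, each with one coarse sweep and one fine solve per slice.
\item Any linear-span method that solves on every slice in each round needs at least $\frac{\sqrt K}8\log(1/\varepsilon)$ fine solves per slice in the worst case.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement follows from \eqref{eq:neps}, since $K\le qL^2\le CK$, $\log(K/\varepsilon)\le2\log(1/\varepsilon)$, and there are $n_\varepsilon/q$ solves per slice. The second follows from Proposition \ref{prop:poly}. For the third, Proposition \ref{prop:span} gives $\varrho^k\le\varepsilon\sqrt K\le\sqrt\varepsilon$, while $\log(1/\varrho)\le2/(\sqrt K-1)\le4/\sqrt K$.
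\end{proof}

The gain is thus already present for $\tau=1$. It comes from updating few slices at a time while keeping outdated corrections on the others. Proposition \ref{prop:pool} shows that the saving in fine solves persists when the barriers between them are removed.

\section{Application to heat evolution}
\label{sec:heat}

\subsection{Problem settings}

On a bounded domain $\Omega$, with homogeneous Dirichlet conditions, consider
\[
\frac{\partial u}{\partial t}=\operatorname{div}(\alpha\operatorname{grad}u),\qquad1\le\alpha\le\bar\alpha .
\]
The conductivity $\alpha$ is measurable in space and constant in time on each slice of length $\Delta T$. It may change arbitrarily from one slice to the next. Let $H\subset H_0^1(\Omega)$ be any finite element space, with the $L^2$ inner product. Let $\mathsf A_i$ be the discrete diffusion operator on slice $i$, and let $\mathsf B$ be the one for $\alpha=1$. Then $\mathsf B\le\mathsf A_i\le\bar\alpha\,\mathsf B$.

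The fine propagator is either $\exp(-\Delta T\mathsf A_i)$ or any number of equal backward Euler steps. The coarse propagator is $\cG=(I+\Delta T\,\mathsf B)^{-1}$, which ignores the conductivity.

\begin{proposition}
\label{prop:heat}
These propagators satisfy \eqref{eq:H1} with $K=\max\{4,2\bar\alpha\}$.
\end{proposition}
\begin{proof}
We have $\cF_i=\rho(\Delta T\mathsf A_i)$, where $\max\{0,1-t\}\le\rho(t)\le1/(1+t)$ for $t\ge0$. Hence $\cF_i\ge0$ and $\eta\le1-\rho\le2\eta$, with $\eta(t)=t/(1+t)$. The function $\eta$ is operator monotone, because inversion reverses the order of positive definite operators. Also, $\eta(\bar\alpha t)\le\bar\alpha\,\eta(t)$. Therefore
\[
I-\cG=\eta(\Delta T\,\mathsf B)\le\eta(\Delta T\mathsf A_i)\le I-\cF_i\le2\eta(\Delta T\mathsf A_i)\le2\bar\alpha\,(I-\cG).
\qedhere
\]
\end{proof}

\subsection{Performance bound}

\begin{corollary}
\label{cor:heat}
For this problem, let $\bar\alpha\ge2$, $K=2\bar\alpha$, $d^0=0$ and $J\le pL^2/K$. With $J$ workers as in Proposition \ref{prop:pool}, the scheme computes $\lambda$ such that
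\[
\Big(\E\max_i\|\lambda_i-\lambda_i^*\|_{L^2(\Omega)}^2\Big)^{1/2}\le\varepsilon\,\|u^{(0)}\|_{L^2(\Omega)}
\]
from $O(\log^2\bar\alpha\,\log(\bar\alpha/\varepsilon))$ fine solves per slice on average. The constant is absolute. In particular, it does not depend on the domain, the mesh, the time steps, the number of slices or the geometry of the conductivity.
\end{corollary}
\begin{proof}
Combine Propositions \ref{prop:pool} and \ref{prop:heat} with \eqref{eq:init}.
\end{proof}

A source term makes the propagators affine. It only changes the initial error $\|d^0-d^*\|_*$, which then replaces $\|u^{(0)}\|_{L^2(\Omega)}$.

\section{Conclusion}
\label{sec:conclu}

For self-adjoint parabolic problems with a spectrally equivalent coarse propagator, asynchronous updates reduce the dependence of the number of fine solves on the equivalence ratio from $K$ to $\log^2K$. No linear-span method that solves on every slice in each round can do so. The number of rounds remains of the same order as for the best fixed polynomial acceleration of Parareal, and the bound on the work holds with slow or failed workers.

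The result is asymptotic in $K$. We have not optimized the constants or run experiments, so we make no claim about the value of $K$ from which the gain appears in practice. The analysis requires delays independent of the drawn slices, and it covers nonsymmetric or nonlinear terms only as the small remainder \eqref{eq:H2}. It remains open whether a polylogarithmic bound holds for general nonlinear gradient flows. It is also open whether such a bound is compatible with a number of rounds closer to the lower bound $\sqrt K$ of Proposition \ref{prop:span}.

\end{document}
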